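# Even Less Hashing: Bloom Filters from One Short Tabulation Hash

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Kirsch and Mitzenmacher showed that two fully random hash functions give a Bloom filter with a fixed number $k$ of probes its standard asymptotic false positive probability $\varepsilon=(1-e^{-kn/m})^k$. We show that, if $kn/m=\Theta(1)$ and $\varepsilon\ge n^{-O(1)}$, one hash value of $\log_2(n/\varepsilon)+\omega(1)$ bits gives false positive probability at most $(1+o(1))\varepsilon$ on every set of $n$ keys. The hash function need not be fully random: simple tabulation over a suitable abelian group, with a constant number of characters, suffices. Conversely, if $2\le k\le(m/n)\ln2$ and the universe has size $\omega(n/\varepsilon)$, no hash family achieves this with $\log_2(n/\varepsilon)+O(1)$ bits. We also find the leading error term of fully random double hashing and enhanced double hashing when $k\to\infty$ and $k\le m^{1/14}$.

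**Keywords:** Bloom filters; double hashing; tabulation hashing; Poisson approximation

## 1. INTRODUCTION

A Bloom filter [4] represents $n$ keys in an array of $m$ bits by setting $k$ bits for each key. When these locations are chosen by independent, fully random hash functions, a key outside the set is accepted with probability about $\varepsilon=(1-e^{-kn/m})^k$. Computing the locations is most of the work that a filter does, so it is natural to ask how much hashing this guarantee requires.

Kirsch and Mitzenmacher [12] proved that two hash functions are enough. With locations $h_1(x)+ih_2(x)+f(i) \bmod m$, the false positive probability is $\varepsilon+O(1/n)$. Their theorem uses about $2\log_2n$ hash bits per key, assumes that these bits are fully random, and holds $k$ and $m/n$ fixed. In this paper we improve it in all three respects. Throughout, the load $kn/m$ is bounded away from $0$ and $\infty$.

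Our main result (Theorem 5.2 and Corollary 5.1) is that, for $\varepsilon\ge n^{-O(1)}$, a single hash value of
$$\log_2(n/\varepsilon)+\omega(1)$$
bits gives false positive probability at most $(1+o(1))\varepsilon$ for every set of keys. Here $\omega(1)$ may grow arbitrarily slowly. The hash value comes from simple tabulation with a constant number of characters, a family that is not even 4-independent. It is expanded into $k$ locations by $O(k)$ field operations. For fixed $k$, this asymptotically halves the number of hash bits in [12] and removes the assumption of full randomness.

This number of bits is optimal when $k$ is at least $2$ and at most the optimal value $(m/n)\ln 2$. On a universe of size $\omega(n/\varepsilon)$, every hash family with $\log_2(n/\varepsilon)+O(1)$ output bits then loses a factor $1+\Omega(1)$ on some input, however its output is turned into locations (Theorem 6.1). For fully random hashing and $k=o(\sqrt n)$, we also determine the optimal tradeoff between hash length and false positives among schemes that use all locations equally (Theorem 5.1).

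Finally, we determine how far double hashing itself can be pushed. For fully random $h_1,h_2$, every $f$, and $2\le k\le m^{1/14}$, the false positive probability is
$$\varepsilon+\frac{A_f}{m}+\bigl(\Gamma_f+O(1/k)\bigr)\frac{n}{m^2},$$
with explicit bounded coefficients $A_f$ and $\Gamma_f$ (Theorem 7.1). At load $\ln 2$ and as $k\to\infty$, the excess over $\varepsilon$ is $\Theta(1/m)$ for $f=0$. It is asymptotic to $6n/m^2$ for $f(i)=i^2$ and to $n/m^2$ for $f(i)=i^3$, and the last is best possible over all $f$.

When $\varepsilon$ is polynomially small, additive Poisson approximation says too little. After describing the construction, we therefore develop estimates with small *relative* error for the probability that random sets cover a given set. We apply them first to the construction, then to the lower bound, and last to double hashing.

Several earlier works are close to ours. Aamand and Thorup [1] showed that $k$ *independent* simple tabulation functions give false positive probability at most $(1+o(1))\varepsilon$. That requires about $k\log_2n$ hash bits. For $\varepsilon=n^{-a}$ this is $\Theta(\log^2n)$, against our $(1+a)\log_2n+\omega(1)$. Like them, we use the grouping of keys introduced by Pătraşcu and Thorup [15]. Mitzenmacher and Vadhan [13] remove full randomness by assuming instead that the keys have entropy. Replacements for Bloom filters such as [14] also use short hash values, but they store them in a dictionary.

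The idea of deriving all locations from a short fingerprint, and of estimating the loss by the chance of a fingerprint collision, appears in the work of Dillinger and Manolios [8]. Dillinger [7] identified repeated locations, reversal, and partial overlap as the weaknesses of double hashing (see also [3]). Theorem 7.1 quantifies these effects and shows that, with fingerprint collisions, they account for the whole leading error.

Our map from hash values to locations is a subcode of the Kautz–Singleton code [11]. That code has been analyzed for group testing with randomly chosen defectives [10, 17, 18], which corresponds to fully random hashing. Our lower bound begins with the combination of positive correlation and Jensen's inequality used in that literature [2, 6].

## 2. STANDARD BLOOM FILTERS

Write $[k]=\{0,\dots,k-1\}$. Following [12], a *scheme* assigns a random set $H(u)$ of at most $k$ of the $m$ locations to each key $u$ in a universe $U$. For a set $S$ of $n$ keys and a query $z\notin S$, the *false positive event* is
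$$\mathcal F=\Big\{H(z)\subseteq\bigcup_{x\in S}H(x)\Big\}.$$
A scheme *uses $N$ hash values*, or $\log_2N$ hash bits, if $H(u)=g(h(u))$ for a random function $h$ with a range of size $N$. We write
$$\lambda=\frac{kn}{m},\qquad \rho=1-e^{-\lambda},\qquad \varepsilon=\rho^k,\qquad w=\frac nN .$$
We fix a constant $\Lambda\ge2$ and always assume that $1/\Lambda\le\lambda\le\Lambda$ and that $n$ is sufficiently large. Unless we say otherwise, implied constants depend only on $\Lambda$. In particular, they do not depend on $k$.

The standard partitioned filter has $k$ subarrays of $m/k$ bits, each with its own fully random hash function. Its false positive probability is $(1-(1-k/m)^n)^k$, which equals $(1+O(k/n))\varepsilon$ for $k\le n$. We take $\varepsilon$ as our benchmark. It satisfies
$$\ln\varepsilon=\frac mn\,\psi(\lambda),\qquad\text{where }\psi(x)=x\ln(1-e^{-x}),\quad\psi(0)=0 .$$
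The function $\psi$ has its global minimum at $\ln2$, which gives the usual choice $k=(m/n)\ln 2$ [5].

## 3. A CONSTRUCTION USING ONE HASH FUNCTION

Let $m=kq$, where $q\ge k$ is a prime or a power of two, and fix distinct $\alpha_0,\dots,\alpha_{k-1}\in\mathbb F_q$. We choose a subset $B\subseteq\mathbb F_q$ of size $t$ and make it a group as follows.

- If $q$ is a power of two, $B$ is an additive subgroup of $\mathbb F_q$.
- If $q$ is prime, $B=\{0,\dots,t-1\}$ with addition modulo $t$, for any $1\le t\le q$.

For $d\ge1$, hash values lie in the abelian group $V=\mathbb F_q^d\times B$, of order $N=q^dt$. For every $N_0\ge q$, we can choose $d$ and $t$ so that $N_0\le N\le2N_0$. Each $v=(v_0,\dots,v_d)\in V$ defines a polynomial $v(X)=v_0+v_1X+\dots+v_dX^d$ over $\mathbb F_q$. The *polynomial scheme* is given by
$$g(v)=\{(i,v(\alpha_i)):i\in[k]\}.$$
For prime $q$, $\alpha_i=i$, $d=1$ and $t=q$, this is the construction of [12, Section 3]. Taking $t$ small shortens its second hash value, and taking $d>1$ allows smaller $\varepsilon$.

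**Lemma 3.1.** *The polynomial scheme has the following properties.*

1. *For uniform $v\in V$, any $j\le d$ of the values $v(\alpha_i)$ are independent and uniform.*
2. *If $u\ne v$, then $|g(u)\cap g(v)|\le d$. For $T\subseteq g(u)$, at most $N/q^{|T|}$ values $v\ne u$ satisfy $T\subseteq g(v)$.*
3. *Let $\delta\in V$, $i\ne i'$ and $y,y'\in\mathbb F_q$. The number of $v$ with $v(\alpha_i)=y$ and $(v+\delta)(\alpha_{i'})=y'$ is $N/q^2$ if $d\ge2$, and at most $2$ if $d=1$.*

*Proof.* Once $v_j,\dots,v_d$ are fixed, the map from $(v_0,\dots,v_{j-1})$ to $j$ evaluations is a bijection. This proves the first part. The second follows from the first and the fact that a nonzero polynomial of degree at most $d$ has at most $d$ roots.

For the third part with $d\ge2$, fixing $v_2,\dots,v_d$ leaves a nonsingular linear system in $v_0,v_1$. If $d=1$, the last coordinate of $v+\delta$, as a field element, is $v_1+\delta_1$ or (for prime $q$) $v_1+\delta_1-t$. Each alternative gives a nonsingular system. ∎

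The case $d=1$ shows what to expect. Suppose that $h$ is fully random and that the number of keys is Poisson with mean $n$. With probability $1-e^{-w}$, some key has the same hash value as the query. Every other key hits at most one of the query's locations, so these locations receive independent Poisson numbers of such keys, each with mean $\lambda-w$. The false positive probability is therefore
$$\Phi=1-e^{-w}+e^{-w}\bigl(1-e^{-(\lambda-w)}\bigr)^k\le\varepsilon+w. \tag{1}$$
This suggests that $w=o(\varepsilon)$ is enough. To prove it in general, we must handle keys that hit several locations, a fixed number of keys, and dependence between keys.

## 4. A GENERAL FRAMEWORK

### 4.1. Independent Keys

A *Poisson cover* of a finite set $Q$ is specified by weights $\mu_T\ge0$ for the nonempty sets $T\subseteq Q$. Each $T$ is present independently with probability $1-e^{-\mu_T}$. Let $P$ be the probability that the present sets cover $Q$. Define
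$$\lambda_i=\sum_{T\ni i}\mu_T,\qquad\rho_i=1-e^{-\lambda_i},\qquad\rho(T)=\prod_{i\in T}\rho_i,\qquad W=\sum_{|T|\ge2}\frac{\mu_T}{\rho(T)} .$$
We call $\lambda_i$ the *load* of $i$. Let $\pi(Q)$ be the probability that at least two events occur in an independent family with probabilities $1-\rho_i$, $i\in Q$.

**Theorem 4.1.** *For a Poisson cover with positive loads:*

1. $\rho(Q)\le P\le\rho(Q)e^W$.
2. *If all loads are at most $\Lambda$, then* $P\ge\rho(Q)\bigl(1+\tfrac18e^{-3\Lambda}\min\{W,1\}\bigr)$.
3. $P\ge\rho(Q)+(1-e^{-\mu_Q})\pi(Q)$.

**Remark 1.** The bound $P\ge\rho(Q)$ is a case of Harris's inequality [9]. We obtain it, and its two refinements, by differentiating as in Russo's formula [16].

*Proof.* Call $T$ *large* if $|T|\ge2$. The probability that the present large sets form a given family $\mathcal T$ is at most $\prod_{T\in\mathcal T}\mu_T$. Singletons then cover the rest of $Q$ with probability at most $\rho(Q)/\prod_{T\in\mathcal T}\rho(T)$. Summing over $\mathcal T$ gives
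$$P\le\rho(Q)\prod_{|T|\ge 2}\bigl(1+\mu_T/\rho(T)\bigr)\le\rho(Q)e^W.$$

Let $Z$ be the set of uncovered points. Conditioning on all sets other than $T$ shows that $\partial P/\partial\mu_T=\Pr(\emptyset\ne Z\subseteq T)$. Suppose that we raise the weight of a large set $T$ at unit rate, and lower the weight of each of its singletons at unit rate. The loads do not change, and $P$ increases at rate
$$\Pr(Z\subseteq T,\ |Z|\ge2)\ge0. \tag{2}$$
When all weight is on singletons, $P=\rho(Q)$. This completes the first part.

For the second part, assume $W>0$. Multiply all large weights by $y\in[0,1]$, and adjust the singleton weights to preserve the loads. No large set is present with probability at least $1-yW$. Put $\delta_i=\sum_{T\ni i,\,|T|\ge2}\mu_T$. The singleton $\{i\}$ is present with probability at least $\rho_i-y\delta_i$, and absent with probability at least $e^{-\Lambda}$. Since $jr^{j-1}\le1/(1-r)$ for $0\le r<1$,
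$$\sum_i\frac{\delta_i}{\rho_i}=\sum_{|T|\ge2}\frac{\mu_T}{\rho(T)}\sum_{i\in T}\rho(T\setminus\{i\})\le e^\Lambda W .$$
The event in (2) occurs if no large set is present, all singletons outside $T$ are present, and two specified singletons in $T$ are absent. For $y\le\min\{1,e^{-\Lambda}/(4W)\}$, its probability is therefore at least $(3/4)^2e^{-2\Lambda}\rho(Q)/\rho(T)$. Thus $dP/dy\ge\frac12e^{-2\Lambda}W\rho(Q)$ in this range, and $dP/dy\geq 0$ elsewhere. Integration gives the second part.

For the third part, we may assume $|Q|\ge2$. Move the weight of every large set other than $Q$ to its singletons, which cannot increase $P$. Now raise the weight $y$ of $Q$ from $0$ to $\mu_Q$, preserving the loads. The rate (2) is at least $e^{-y}\pi(Q)$, and we integrate again. ∎

Suppose that the sets $H(u)$ are independent and identically distributed. A Poisson number of keys with mean $n$ then induces a Poisson cover of any set $Q$, with $\mu_T=n\Pr(H(u)\cap Q=T)$. The next lemma returns to exactly $n$ keys with small relative error, however small $P$ is.

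**Lemma 4.1.** *If $s=|Q|\le\sqrt n$, then $n$ independent copies of $H(u)$ cover $Q$ with probability $(1+O(s^2/n))P$.*

*Proof.* Assume $s\ge1$, and let $a_j$ be the probability that $j$ copies cover $Q$. In a cover, call a copy *essential* if deleting it uncovers a point. There are at most $s$ essential copies. By symmetry,
$$0\le a_j-a_{j-1}\le\frac sj\,a_j. \tag{3}$$
The second difference $a_j-2a_{j-1}+a_{j-2}$ is the difference of two probabilities. The first is that of a cover in which the last two copies are both essential. The second is that of a cover in which neither is essential, but deleting both uncovers a point. A cover has at most $s^2$ ordered pairs of the first kind. It has at most $2s$ of the second kind, since such a pair must be the only two copies containing some point. Hence
$$|a_j-2a_{j-1}+a_{j-2}|\le\frac{2s^2}{j(j-1)}\,a_j. \tag{4}$$

Put $R_j=a_j-a_n-(j-n)(a_n-a_{n-1})$ and $\zeta_j=(j-n)/\sqrt n$. We claim that
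$$|R_j|\le\frac{8s^2}{n}\,\zeta_j^2e^{2|\zeta_j|}a_n .$$
By (3), every $l$ between $j$ and $n$ satisfies $a_l\le a_ne^{2s|j-n|/n}\le a_ne^{2|\zeta_j|}$. For $j\ge n/2$, the remainder $R_j$ is a sum of at most $(j-n)^2$ second differences at such indices $l$, so the claim follows from (4). For $j<n/2$, it follows from $|R_j|\le(1+s)a_n$.

Let $Y$ be Poisson with mean $n$. Then $P-a_n=\mathbf E[R_Y]$. Since $\mathbf E[e^{\pm3\zeta_Y}]=O(1)$, the claim gives $|P-a_n|=O(s^2/n)a_n$. Finally, $a_n\le P/\Pr(Y\ge n)=O(P)$. ∎

Together, these results say exactly when a query behaves as if its bits were independent.

**Corollary 4.1.** *Suppose that the $H(u)$ are independent and identically distributed, that $k=o(\sqrt n)$, and that all loads are at most $\Lambda$. For any sequence of possible query sets $Q$,*
$$\Pr(\mathcal F\mid H(z)=Q)=(1+o(1))\rho(Q)\quad\text{if and only if}\quad W\to0 .$$

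**Remark 2.** Assume the hypotheses of [12, Lemma 4.1], with error function $\gamma(n)$. Then all loads are within $O(n\gamma(n))$ of a common constant, $W=O(n\gamma(n))$, and the query has a repeated location with probability $O(n\gamma(n))$. Theorem 4.1 and Lemma 4.1 therefore recover the error bound $O(n\gamma(n)+1/n)$ of [12, Theorem 6.1].

### 4.2. Dependent Keys

For tabulation, we need an upper bound that allows the distribution of each covering set to depend on the earlier ones.

**Theorem 4.2.** *Let $C_1,\dots,C_L$ be random subsets of $[k]$, each of size at most $D$, adapted to a filtration $(\mathcal G_\tau)$. Suppose that there are numbers $p_\tau\in[0,1]$ with $\Pr(i\in C_\tau\mid\mathcal G_{\tau-1})\le p_\tau$ for all $i$ and $\tau$. Let*
$$X=\sum_{\tau}\Pr(|C_\tau|\ge2\mid\mathcal G_{\tau-1}).$$
*Then for $0<\theta\le1$,*
$$\Pr\Big(\bigcup_\tau C_\tau=[k],\ X\le\theta^{D+1}\Big)\le e^\theta\Big(1-\prod_\tau(1-p_\tau)+\theta\Big)^k .$$

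*Proof.* Let $u_\tau$ be the number of points outside $C_1\cup\dots\cup C_\tau$, and let $x_\tau$ be the $\tau$th summand of $X$. Set
$$r_\tau=1-(1-\theta)\prod_{\sigma>\tau}(1-p_\sigma).$$
Then $\theta\le r_\tau\le1$ and $r_{\tau-1}=r_\tau+p_\tau(1-r_\tau)$. Write $u=u_{\tau-1}$. Separating the cases $|C_\tau|\le1$ and $|C_\tau|\ge2$, and then using Bernoulli's inequality, we get
$$\mathbf E[r_\tau^{u_\tau}\mid\mathcal G_{\tau-1}]\le r_\tau^u\Big(1+up_\tau(r_\tau^{-1}-1)+\theta^{-D}x_\tau\Big)\le r_{\tau-1}^u\exp(\theta^{-D}x_\tau).$$
Thus $r_\tau^{u_\tau}\exp(-\theta^{-D}\sum_{\sigma\le\tau}x_\sigma)$ is a nonnegative supermartingale with initial value $r_0^k$. On the event in the theorem, its final value is at least $e^{-\theta}$. Markov's inequality completes the proof. ∎

## 5. SOME SPECIFIC HASH FUNCTIONS

### 5.1. Fully Random Hashing

Call $g$ *balanced* if each $g(v)$ has exactly $k$ elements and each location lies in $g(v)$ for exactly $kN/m$ values $v$. The polynomial scheme is balanced by Lemma 3.1.

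**Theorem 5.1.** *Let $h$ be fully random with $N$ values, let $k\le\sqrt n$, and let $\Phi$ be as in (1). Every balanced $g$ satisfies $\Pr(\mathcal F)\ge(1-O(k^2/n))\Phi$. Every polynomial scheme satisfies*
$$\Pr(\mathcal F)=(1+O(k^2/n))\,\Phi .$$

*Proof.* Condition on $h(z)=u$. By Lemma 4.1, we may use a Poisson number of keys. Some key has hash value $u$ with probability $1-e^{-w}$. Independently, the other hash values induce a Poisson cover of $g(u)$ with all loads equal to $\lambda-w$. If $\lambda=w$, both claims are immediate. Otherwise put $\rho'=1-e^{-(\lambda-w)}$. By Theorem 4.1, this cover succeeds with probability between $(\rho')^k$ and $(\rho')^ke^W$. This proves the lower bound.

For a polynomial scheme with $\lambda\ne w$, we have $N\ge2q$, so $w\le\lambda/2$ and $\rho'=\Omega(1)$. Lemma 3.1 gives $\mu_T\le n/q^{|T|}$. Since $q=\Theta(n)$,
$$W\le n\sum_{j\ge2}\binom kj(q\rho')^{-j}=O(k^2/n).\qquad∎$$

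**Remark 3.** For $k\ge2$, the third part of Theorem 4.1 gives $\Phi\ge\varepsilon+(1-e^{-w})e^{-2\lambda}$. Together with (1), this shows that $\Phi/\varepsilon\to1$ if and only if $w/\varepsilon\to0$.

### 5.2. Simple Tabulation

View a key as a string $(x[1],\dots,x[c])$ of $c$ characters. A *simple tabulation* function [15, 19] into $V$ is
$$h(x)=T_1(x[1])+\dots+T_c(x[c]),$$
where all entries of the tables $T_1,\dots,T_c$ are independent and uniform in $V$. If $q$ is a power of two, the addition is the usual exclusive-or. If $q$ is prime, it is coordinatewise modular addition. As in [1], the tables are not counted among the $m$ bits of the filter.

**Theorem 5.2.** *Fix $c$ and $d_0$. Consider a polynomial scheme with $d\le d_0$ and $N\ge n$, and let $h$ be a simple tabulation function into $V$. For every set $S$ of $n$ keys and every $z\notin S$,*
$$\Pr(\mathcal F)\le(1+O(w^\eta))(\varepsilon+w).$$
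*The exponent $\eta>0$ and the implied constant depend only on $c$, $d_0$ and $\Lambda$.*

We need two facts about tabulation. The first is due to Pătraşcu and Thorup [15], and the second is a moment version of their peeling argument. We include proofs, which apply in any finite abelian group.

**Lemma 5.1.** *There are a partition of $S$ into nonempty groups $S_1,\dots,S_L$ of size at most $2n^{1-1/c}$, and table entries $e_1,\dots,e_L$, such that $e_\tau$ is used by every key in $S_\tau$ and by no key in $\{z\}\cup S_1\cup\dots\cup S_{\tau-1}$.*

*Proof.* Suppose that $n'\ge1$ keys remain. In some position, these keys and $z$ show $a\ge(n'+1)^{1/c}$ distinct characters. Since $a\ge2$, at least $a/2$ of them differ from the character of $z$. One of those occurs in at most $2n'/a\le2n^{1-1/c}$ remaining keys. Remove these keys as a group and repeat. Number the groups in reverse order of removal. ∎

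**Lemma 5.2.** *Let $G$ be a set of keys and let $Y$ be a set of at most two keys. Let $A\subseteq V$ be determined by the values of $h$ on $Y$, and suppose that $|A||G|/N\le\beta$ always. If $R=|\{x\in G:h(x)\in A\}|$, then for every integer $j\ge1$,*
$$\mathbf E\big[(R-(j+1)^c)_+^{\,j}\big]\le\beta^j .$$

*Proof.* Call $(x_1,\dots,x_j)\in G^j$ *fresh* if each $x_l$ uses a table entry that no key of $Y\cup\{x_1,\dots,x_{l-1}\}$ uses. Given $h$ on $Y$, the hash values of a fresh sequence are independent and uniform. The expected number of fresh sequences hashing into $A$ is therefore at most $\beta^j$. On the other hand, when we choose $x_l$, freshness excludes at most $(l+1)^c$ keys. So there are at least $(R-(j+1)^c)_+^{\,j}$ such sequences. ∎

*Proof of Theorem 5.2.* We may assume that $w$ is below a small constant, since otherwise the claim is trivial. As $N\le(\Lambda n)^{d_0+1}$, we have $w=\Omega(n^{-d_0})$.

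Let $k_0$ be the least integer with $\rho^{k_0}\le w^2$. If $k>k_0$, ignoring all but $k_0$ subarrays can only increase $\Pr(\mathcal F)$, and the bound for $k_0$ implies the bound for $k$ (we will have $\eta\le1$). So we may assume that
$$k=O(\log(1/w))=O(\log n).$$

Take the partition of Lemma 5.1, and put $M=n^{1/(2c)}$ and $p_\tau=|S_\tau|/q$. Then
$$\sum_\tau p_\tau=\lambda,\qquad p_\tau\le2\Lambda M^{-2}.$$
Let $j=4c(d_0+1)$, so that $nM^{-j}\le w^2$. Put $J=(j+1)^c$ and $D=d_0J$.

Let $\mathcal G_\tau$ be generated by all table entries other than $e_{\tau+1},\dots,e_L$. Then $h(z)$ is $\mathcal G_0$-measurable, and the hash values of $S_\tau$ are $\mathcal G_\tau$-measurable. Given $\mathcal G_{\tau-1}$, each $h(x)$ with $x\in S_\tau$ is uniform, while all differences $h(x')-h(x)$ within $S_\tau$ are determined. Define
$$K_i=\{v\ne h(z):v(\alpha_i)=h(z)(\alpha_i)\},\qquad K=\bigcup_iK_i,$$
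$$C_\tau=\{i:h(x)\in K_i\text{ for some }x\in S_\tau\}.$$
Since $|K_i|\le N/q$, we have $\Pr(i\in C_\tau\mid\mathcal G_{\tau-1})\le p_\tau$. A false positive requires either that $h(x)=h(z)$ for some $x\in S$, which has probability at most $w$, or that $\bigcup_\tau C_\tau=[k]$.

We first bound the sizes of the $C_\tau$. Apply Lemma 5.2 with $G=S_\tau$, $Y=\{z\}$, $A=K$ and $\beta=kp_\tau\le1/M$. Except with probability $nM^{-j}\le w^2$, every group has at most $J$ keys hashing into $K$. Each such key contributes at most $d$ indices by Lemma 3.1, so $|C_\tau|\le D$ for all $\tau$.

Next we bound
$$X=\sum_\tau\Pr(|C_\tau|\ge2\mid\mathcal G_{\tau-1})\le\sum_\tau\sum_{x,x'\in S_\tau}\sum_{i\ne i'}\Pr\big(h(x)\in K_i,\ h(x')\in K_{i'}\mid\mathcal G_{\tau-1}\big),$$
where $x=x'$ is allowed. If $d\ge2$, each term is at most $q^{-2}$ by Lemma 3.1. Hence $X\le k^2\sum_\tau p_\tau^2=O(k^2M^{-2})$.

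If $d=1$, each term is at most $2/N$, and it vanishes unless $h(x')\in h(x)+K-K$. This set has at most $k^2t^2$ elements. For each $x\in S_\tau$, apply Lemma 5.2 to it with $G=S_\tau$, $Y=\{z,x\}$ and $\beta=k^2tp_\tau$. Except with probability $nM^{-j}\le w^2$, every $x$ has at most $J+M\beta$ partners $x'$ that give a nonzero term. Since $nt/N=\lambda$, we then have
$$X\le\frac{2k^2}{N}\,n\Big(J+\frac{2\Lambda k^2t}{M}\Big)=O\Big(k^2w+\frac{k^4}{M}\Big).$$

We have $1/M=O(w^{1/(2cd_0)})$ and $k=O(\log(1/w))$. So in both cases $X\le w^{1/(3cd_0)}$, except with probability $w^2$. Define $\theta$ by $\theta^{D+1}=w^{1/(3cd_0)}$. Replace each $C_\tau$ of size greater than $D$ by the empty set. This preserves adaptedness and increases none of the conditional probabilities above, so Theorem 4.2 applies. Moreover,
$$\prod_\tau(1-p_\tau)\ge\exp\Big(-\lambda-\sum_\tau p_\tau^2\Big)\ge e^{-\lambda}-O(\theta).$$
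Collecting the exceptional events, we obtain
$$\Pr(\mathcal F)\le w+2w^2+e^\theta(\rho+O(\theta))^k=w+2w^2+(1+O(k\theta))\varepsilon .$$
Since $k\theta=O(\sqrt\theta)$, the theorem holds with $\eta=1/(6cd_0(D+1))$. ∎

The restriction on $m/k$ can now be removed.

**Corollary 5.1.** *Fix $c$. Let $n\to\infty$ with $kn/m=\Theta(1)$ and $\varepsilon\ge n^{-O(1)}$, and let $\omega_n\to\infty$. There is a polynomial scheme with $k$ probes, at most $m$ bits, and at most $\omega_nn/\varepsilon$ hash values such that simple tabulation gives*
$$\Pr(\mathcal F)\le(1+o(1))\varepsilon,$$
*uniformly over all sets $S$ of $n$ keys and all $z\notin S$.*

*Proof.* The hypotheses give $k=O(\log n)$ and $x=m/k=\Theta(n)$. By the prime number theorem with its classical error term, $[x-x/\ln^2x,\,x]$ contains a prime $q$. Using subarrays of size $q$ changes the load by $O(1/\ln^2n)$, and hence changes $\varepsilon$ by a factor $1+o(1)$. We may assume $\omega_n\le n$. Choose $N$ between $\omega_nn/(2\varepsilon)$ and $\omega_nn/\varepsilon$. Then $d$ is bounded and $w\le2\varepsilon/\omega_n$, so Theorem 5.2 gives the result. ∎

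## 6. A LOWER BOUND

Theorem 5.1 leaves open the possibility that unbalanced maps, or nonuniform or dependent hash values, could save more bits. We now consider arbitrary schemes. Put
$$\lambda_*=\min\{\lambda,\ln2\},\qquad\rho_*=1-e^{-\lambda_*},\qquad k_*=\lambda_*m/n,\qquad\varepsilon_*=\rho_*^{k_*}.$$
If $k\le(m/n)\ln2$, then $k_*=k$ and $\varepsilon_*=\varepsilon$. Otherwise $\varepsilon_*$ is the value of the benchmark at the optimal real number of probes.

**Theorem 6.1.** *There is a constant $\gamma=\gamma(\Lambda)>0$ with the following property. Suppose that $k_*\ge2$, $k\le\sqrt n$, and $U$ is finite with $|U|>n$. For every scheme that uses $N$ hash values, there are a set $S$ of $n$ keys and a query $z\notin S$ with*
$$\Pr(\mathcal F)\ge(1-O(k^2/n))\big(\varepsilon_*+\gamma\min\{\varepsilon_*,w\}\big)-\frac n{|U|}.$$

**Remark 4.** In the setting of Corollary 5.1, suppose that $2\le k\le(m/n)\ln2$ and $|U|=\omega(n/\varepsilon)$. Then $N=O(n/\varepsilon)$ forces $\Pr(\mathcal F)\ge(1+\Omega(1))\varepsilon$ on some input. The condition $\omega_n\to\infty$ is therefore necessary.

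*Proof.* Fix all the randomness of the scheme, and draw $x_1,\dots,x_n,z$ independently and uniformly from $U$. Their location sets are independent, with a common distribution $(p_Q)$ supported on at most $N$ sets. The loads $\lambda_i=n\sum_{Q\ni i}p_Q$ have average at most $\lambda$. The Poisson cover of a nonempty query set $Q$ has $\mu_Q\ge np_Q$. We will show that, for a random query set $Q$,
$$\mathbf E[\rho(Q)]+\mathbf E\big[(1-e^{-np_Q})\pi(Q)\big]\ge\varepsilon_*+\gamma\min\{\varepsilon_*,w\}. \tag{5}$$

For $0<x\le\ln2$,
$$\psi''(x)=\frac{2(e^x-1)-xe^x}{(e^x-1)^2}>0 .$$
Let $\ell$ be the tangent to $\psi$ at $\lambda_*$. Its slope is nonpositive, and is zero if $\lambda\ge\ln2$. Since $\psi$ has its global minimum at $\ln2$, we have $\psi\ge\ell$ on $[0,\infty)$. Also,
$$\sum_i\ell(\lambda_i)\ge m\ell(\lambda)=m\psi(\lambda_*)=n\ln\varepsilon_* .$$

Call a location *light* if $\rho_i\le0.8\rho_*$. By strict convexity and compactness, there is $\kappa=\kappa(\Lambda)>0$ such that $\psi(\lambda_i)-\ell(\lambda_i)\ge\kappa\ge\kappa\lambda_i$ for every light $i$. Let $\beta$ be the probability that $Q$ contains a light location. Then
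$$\mathbf E[\ln\rho(Q)]=\frac1n\sum_i\psi(\lambda_i)\ge\ln\varepsilon_*+\kappa\beta ,$$
so Jensen's inequality gives $\mathbf E[\rho(Q)]\ge\varepsilon_*(1+\kappa\beta)$. Thus (5) holds, for small enough $\gamma$, if $\beta\ge1/20$ or if $\mathbf E[\rho(Q)]\ge16\varepsilon_*/15$.

Assume that neither holds. Call $Q$ *good* if it has no light location, $\rho(Q)\le4\varepsilon_*/3$, and $p_Q\ge1/(20N)$. These conditions fail with probability at most $1/20$, $4/5$ and $1/20$, respectively. So $Q$ is good with probability at least $1/10$.

Let $Q$ be good. Since $k_*\ge2$ and $\rho_*\le1/2$, we have $\rho(Q)\le2\rho_*/3$. Order $Q$ arbitrarily, and let $Q_1$ be the shortest initial segment with $\rho(Q_1)\le0.92$. Then $\rho(Q_1)>0.92\cdot0.8\rho_*$, and so $\rho(Q\setminus Q_1)<0.92$. It follows that $\pi(Q)\ge0.08^2$. The second expectation in (5) is therefore at least
$$\tfrac1{10}\cdot0.08^2\,(1-e^{-w/20})=\Omega(\min\{1,w\}).$$
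The first is at least $\varepsilon_*$, so (5) holds in this case too.

By the third part of Theorem 4.1 and by Lemma 4.1, the query is covered with probability at least $1-O(k^2/n)$ times the right side of (5). Average over the randomness of the scheme, and discard the event $z\in\{x_1,\dots,x_n\}$, which has probability at most $n/|U|$. Some remaining choice of keys and query attains the stated bound. If that choice has repeated keys, add keys other than $z$ until there are $n$. This cannot decrease $\Pr(\mathcal F)$. ∎

## 7. RATE OF CONVERGENCE FOR DOUBLE HASHING

We return to the unpartitioned schemes of [8, 12]. Let $m$ be arbitrary, let $f:[k]\to\mathbb Z_m$, and put
$$Q_{a,b}=\{a+ib+f(i):i\in[k]\}\subseteq\mathbb Z_m .$$
The scheme is $H(u)=Q_{h_1(u),h_2(u)}$, where $h_1$ and $h_2$ are independent and fully random in $\mathbb Z_m$. Here $w=n/m^2=\Theta(1/(km))$.

Two quantities govern the error. The first accounts for queries with repeated locations. With $s(b)=|Q_{0,b}|$, let
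$$A_f=\sum_{b\in\mathbb Z_m}\big(\rho^{s(b)}-\rho^k\big).$$
The second accounts for shifted and reversed copies of the query. For a sign $\sigma=\pm1$ and an integer $r$, let $J_f(\sigma,r)$ be the maximum, over $\alpha,\beta\in\mathbb Z_m$, of the number of $i\in[k]$ with $\sigma i+r\in[k]$ and
$$f(i)-f(\sigma i+r)=\alpha+\beta i. \tag{6}$$
Let
$$\Gamma_f=\sum_{\sigma,r}\rho^{\,k-J_f(\sigma,r)},$$
where the sum is over the $2(2k-1)$ pairs for which some $i\in[k]$ has $\sigma i+r\in[k]$.

**Theorem 7.1.** *Uniformly over all $m$, all $f$, and $2\le k\le m^{1/14}$,*
$$\Pr(\mathcal F)=\varepsilon+\frac{A_f}m+\big(\Gamma_f+O(1/k)\big)\frac n{m^2}.$$
*Moreover, $0\le A_f=O(1)$ and $1\le\Gamma_f\le2(1+\rho)/(1-\rho)$.*

**Remark 5.** For fixed $k$, this is the $O(1/n)$ bound of [12, Theorem 6.2] for these schemes. The theorem shows that the error is $O(1/m)$ with a constant independent of $k$, and it identifies the leading term as $k\to\infty$.

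*Proof.* We repeatedly use the fact that, for a nonzero integer $l$, an equation $lb=y$ has at most $|l|$ solutions $b\in\mathbb Z_m$. In particular, $s(b)<k$ for at most $k^3$ values of $b$.

*Bounds on the coefficients.* We have $J_f(1,0)=k$, so $\Gamma_f\ge1$. For each sign, the number of admissible $i$ is $k$ for one value of $r$, and is $k-j$ for two values of $r$ when $1\le j<k$. This gives the upper bound on $\Gamma_f$.

The pair $(ib+f(i),\,ib'+f(i))$ determines $i(b-b')$. Therefore
$$s(b)s(b')\ge\min\{k,\operatorname{ord}(b-b')\},$$
where $\operatorname{ord}$ denotes additive order. If $s^2<k$, any two $b$ with $s(b)=s$ thus differ by an element of order at most $s^2$, and $\mathbb Z_m$ has at most $s^4$ such elements. If $s<k\le s^2$, at most $k^3\le s^6$ values of $b$ have $s(b)=s$. Hence $A_f\le\sum_{s\geq1}s^6\rho^s=O(1)$.

*Expansion for a fixed query.* By translation, take the query set to be $Q=Q_{0,b}$. Let $J(a',b')=|Q\cap Q_{a',b'}|$, and call $(a',b')$ *multiple* if $J(a',b')\ge2$. Choosing two points of $Q$ and the two indices that hit them leaves at most $k$ possibilities for $(a',b')$. So there are at most $k^5$ multiple pairs.

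With a Poisson number of keys, each pair $(a',b')$ is used by an independent Poisson number of keys with mean $w$. The multiple pairs have total weight at most $k^5w=O(k^4/m)$. Every location has load $w\sum_{b'}s(b')=\lambda-O(k^3/m)$, so every singleton of $Q$ has weight $\lambda-O(k^4/m)$. Distinguish whether zero, one, or more keys use multiple pairs. Together with Lemma 4.1, this gives
$$\Pr(\mathcal F\mid h_2(z)=b)=\big(1+O(k^5/m)\big)\big(\rho^{s(b)}+w\Sigma(b)\big)+O(k^{10}w^2), \tag{7}$$
where
$$\Sigma(b)=\sum_{(a',b')\text{ multiple}}\rho^{\,s(b)-J(a',b')}\le k^5 .$$

*Evaluation of $\Sigma(b)$.* Consider the set of integer points
$$I(a',b')=\{(i,j)\in[k]^2:ib+f(i)=a'+jb'+f(j)\}.$$
Call $b$ *generic* if $s(b)=k$ and every $I(a',b')$ lies on a line in the real plane. Suppose that three given noncollinear points lie in some $I(a',b')$. Eliminating $a'$ and $b'$ from their equations leaves an equation $lb=y$. Here $l$ and $y$ depend only on the points and on $f$, and $l$ is a determinant with $0<|l|\le2k^2$. There are at most $k^6$ triples, so only $O(k^8)$ values of $b$ are not generic.

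Let $b$ be generic and $(a',b')$ multiple. Then $J(a',b')$ is the number of distinct first coordinates in $I(a',b')$. The line through $I(a',b')$ is not vertical, since $J(a',b')\ge2$. It is not horizontal, since $s(b)=k$. Thus $J(a',b')=|I(a',b')|$, and this is at most $\lceil k/2\rceil$ unless the slope is $\pm1$.

On the line $j=\sigma i+r$, membership in $I(a',b')$ is exactly equation (6), with $\alpha=a'+rb'$ and $\beta=\sigma b'-b$. For each such line, the map $(a',b')\mapsto(\alpha,\beta)$ is a bijection. At most one $(\alpha,\beta)$ satisfies (6) for more than $3k/4+1$ indices, because two such affine functions would agree at two consecutive integers. By genericity, different lines cannot arise in this way from the same $(a',b')$.

Consequently, the pairs with $J(a',b')>3k/4+1$ correspond bijectively to the pairs with $J_f(\sigma,r)>3k/4+1$, and corresponding values are equal. Every other term of $\Sigma(b)$ or $\Gamma_f$ is $O(\rho^{k/4})$. Averaging over all $b$, we obtain
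$$\mathbf E[\Sigma(b)]=\Gamma_f+O\big(k^5\rho^{k/4}+k^{13}/m\big)=\Gamma_f+O(1/k).$$

Finally, $\mathbf E[\rho^{s(b)}]=\varepsilon+A_f/m$. After averaging, the error terms in (7) total $w\cdot O(k^6\rho^k+k^9/m)=O(w/k)$. ∎

**Corollary 7.1.** *Let $k\to\infty$ with $k\le m^{1/14}$, and let $\varphi$ be Euler's function. Then*
$$\Pr(\mathcal F)-\varepsilon\sim\begin{cases}\dfrac1m\displaystyle\sum_{l\mid m}\varphi(l)\rho^l&\text{if }f=0,\\[3mm]\dfrac{2(1+\rho)}{1-\rho}\cdot\dfrac n{m^2}&\text{if }f(i)=i^2,\\[3mm]\dfrac n{m^2}&\text{if }f(i)=i^3.\end{cases}$$
*For every $f$, the difference is at least $(1-o(1))n/m^2$.*

*Proof.* The last claim follows from $A_f\ge0$ and $\Gamma_f\ge1$. For $f=0$, we have $s(b)=\min\{k,\operatorname{ord}(b)\}$. So $A_f=\sum_{l\mid m}\varphi(l)\rho^l-o(1)$, while $w=o(1/m)$.

For $f(i)=i^2$, the first differences of the sequence $ib+f(i)$ are $b+2i+1$. For $f(i)=i^3$, its second differences are $6i+6$. In both cases these are distinct modulo $m$, so the $k-2$ triples of consecutive terms are distinct. Hence $s(b)^3\ge k-2$ and $A_f\le k^3\rho^{(k-2)^{1/3}}$, which gives $A_f/m=o(w)$.

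For $f(i)=i^2$, the left side of (6) is always affine in $i$, so $\Gamma_f=2(1+\rho)/(1-\rho)-o(1)$. For $f(i)=i^3$, it has second difference $-6r$ when $\sigma=1$, and third difference $12$ when $\sigma=-1$. Unless $(\sigma,r)=(1,0)$, equation (6) therefore cannot hold at four consecutive indices. So $\Gamma_f=1+O(k\rho^{k/4})$. ∎

In this range, plain double hashing thus has $\Pr(\mathcal F)\sim\varepsilon$ exactly when $\varepsilon m\to\infty$. The quadratic and cubic schemes have it exactly when $\varepsilon km\to\infty$.

## 8. CONCLUSION

At constant load and for $\varepsilon\ge n^{-O(1)}$, a Bloom filter keeps its standard false positive guarantee with one simple tabulation value of $\log_2(n/\varepsilon)+\omega(1)$ bits. For $2\le k\le(m/n)\ln2$ and a large universe, no hash family can replace the $\omega(1)$ by a constant.

Two questions remain. The exponent $\eta$ in our tabulation bound is very small, so the result is asymptotic, and the true rate of convergence would be useful to know. Also, our bounds concern the false positive probability, and hence the expected fraction of false positives among any fixed queries. We have not proved concentration of that fraction under tabulation, as [12] does for fully random hashing and fixed $k$.
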